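\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title[Weakening the dismissible component conditions]{Exact Worst-Case Errors for Separable Effects under Weakened Dismissible Component Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a randomized trial with competing events, a g-formula identifies the separable effects if two hazard equalities, the dismissible component conditions, hold in every recorded interval. We weaken these conditions in four ways, each indexed by a number $\Gamma>1$: the hazards agree up to a factor $\Gamma$; an unmeasured common cause changes each hazard by at most a factor $\Gamma$; the separate unmeasured causes of the two events have odds ratios of at most $\Gamma$; or the conditions hold on a finer time scale and each recorded interval is survived with probability at least $1/\Gamma$. In all four cases the worst-case bias of the g-formula, over all data distributions and lengths of follow-up, is exactly $(\Gamma-1)/(\Gamma+1)$. We also find the smallest worst-case error of any function of the observed distribution. It is $(\Gamma^2-1)/\{2(\Gamma^2+1)\}$ in the first three cases, and half the worst-case bias of the g-formula in the fourth. The worst cases are approached in trials where almost everybody eventually has an event. Finally, with binary treatment components, every recorded four-arm distribution that is compatible with the conditions on some finer scale is compatible with them on a scale four times finer, and four cannot be replaced by three.
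\end{abstract}

\maketitle

\section{Introduction}

A treatment may prevent a disease merely by shortening life. Suppose that, in a randomized trial, a drug lowers the 5-year risk of dementia from 30\% to 20\% but raises mortality. The investigators believe that different components of the drug produce these two effects. They calculate that the risk of dementia would be 22\% if the harmful component were removed, and conclude that most of the benefit is direct. A reviewer objects that the trial did not record physical activity, which could change the hazards of both dementia and death by a factor of up to 1.2 in each of the 60 months of follow-up. How wrong can the figure of 22\% be? And could another analysis of the same data be less vulnerable?

The investigators' calculation is due to Stensrud, Young, Didelez, Robins and Hern\'an \cite{source}, who defined separable effects for competing events using the treatment decompositions of Robins and Richardson \cite{rr}. Their g-formula is valid under two dismissible component conditions, which equate hazards across counterfactual arms. They observed that unmeasured common causes of the two events violate these conditions, and that the conditions depend on the time scale. The theory has since been extended to time-varying covariates \cite{general} and to efficient estimation in continuous time \cite{ms}.

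A first response to the reviewer is to specify the violation in each interval and recompute the estimate, as in the sensitivity analysis of \cite{general}. For the net survival curve in a single arm, a similar strategy goes back to Slud and Rubinstein \cite{sr}, whose bounds narrow those of Peterson \cite{peterson}. These methods apply to a given set of hazard functions. They do not say how large the error can be over all trials, or whether a different formula would have a smaller one.

A second response is to bound the bias using only the reported result and the strength of the violation. This is the idea of the E-value \cite{evalue}. Sharp sensitivity bounds are available when a mediator is measured once \cite{dv,recanting}, but with competing events a new error enters in every interval. General inequalities for the variation distance \cite{kls} can limit the accumulation of errors in hazards, although they do not supply the best constant.

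A separate concern is that the recorded intervals may be too wide. Discretization bias has been studied for time-varying treatments \cite{sun,zoumenou}. For competing risks with exactly recorded event times, Akhmedov \cite{akhmedov} characterized the distributions that satisfy cause-specific exclusion restrictions under an Archimedean copula. We know of no work that determines what the dismissible component conditions imply when they hold only on a scale finer than the recorded one.

Here we obtain exact answers for four ways of weakening the conditions. A single curve bounds the true risk in terms of the g-formula, however many intervals there are. In the dementia trial it places the risk between 15.2\% and 29.8\%, so the reviewer's objection cannot remove the whole direct effect. We construct examples which show that the four weakenings have the same worst-case bias, and we determine how much of this bias any other method could remove. Under a common cause that at most doubles each hazard, the answer is 10\%. When only the time scale is wrong, it is one half.

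Section \ref{sec:data} fixes the notation, and Section \ref{sec:weak} states the weakened conditions. Section \ref{sec:bias} gives the bias of the g-formula and the lower bound for all other methods. Section \ref{sec:scale} studies finer time scales in more detail. Section \ref{sec:example} returns to the prostate cancer examples of \cite{source}, and Section \ref{sec:disc} discusses limitations. The proofs are in the appendices.

\section{Observed data and the g-formula}\label{sec:data}

A binary treatment $A$ is randomized, $L$ is a discrete vector of baseline covariates, and nobody is lost to follow-up. For $k=1,\dots,K$, let $Y_k$ and $D_k$ indicate that the event of interest and the competing event, respectively, have occurred by the end of interval $k$, with $Y_0=D_0=0$. Each event precludes the other.

The treatment has binary components $A_Y$ and $A_D$. We call the intervention $A_Y=a$, $A_D=b$ \emph{arm} $(a,b)$, and we assume that arm $(a,a)$ is equivalent to setting $A=a$. The hazards in arm $(a,b)$ are the functions of $L$ given by
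\begin{align*}
d_k^{ab}&=\Pr(D_k^{a,b}=1\mid D_{k-1}^{a,b}=Y_{k-1}^{a,b}=0,L),\\
y_k^{ab}&=\Pr(Y_k^{a,b}=1\mid D_{k}^{a,b}=Y_{k-1}^{a,b}=0,L).
\end{align*}
We assume that they are all less than one. Each interval thus consists of a $D$-step followed by a $Y$-step. By randomization and consistency, the trial identifies the hazards of arms $(0,0)$ and $(1,1)$.

Hazard sequences $y=(y_k)$ and $d=(d_k)$ give the event of interest the risk
\[
g(y,d)=\sum_{k=1}^K y_k(1-d_k)\prod_{j<k}(1-y_j)(1-d_j).
\]
Our target and its g-formula are
\[
\psi=\Pr(Y_K^{1,0}=1)=\E\, g(y^{10},d^{10}),\qquad \nu=\E\, g(y^{11},d^{00}).
\]
The dismissible component conditions state that, for all $a$, $b$ and $k$,
\[
\Delta1:\ y_k^{a0}=y_k^{a1},\qquad\qquad \Delta2:\ d_k^{0b}=d_k^{1b}.
\]
They imply $\psi=\nu$, which is the identification result of \cite{source}.

The separable direct effect at $A_D=0$ is $\psi-\Pr(Y_K=1\mid A=0)$, and the separable indirect effect at $A_Y=1$ is $\Pr(Y_K=1\mid A=1)-\psi$. An error in $\psi$ is therefore an error of the same size in both effects. Results for the other two separable effects follow by exchanging the treatment labels.

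\section{Weakening the dismissible component conditions}\label{sec:weak}

Fix $\Gamma>1$. We say that two hazards $w$ and $w'$ are \emph{within a factor $\Gamma$} if
\[
(1-w)^{\Gamma}\le 1-w'\le(1-w)^{1/\Gamma}.
\]
That is, neither of the rates $-\log(1-w)$ and $-\log(1-w')$ exceeds $\Gamma$ times the other. It is enough that the odds of $w$ and $w'$ differ by at most a factor $\Gamma$ (Appendix \ref{app:nest}). Each condition below is required at every level of $L$.

\subsection*{Condition W1: approximately equal hazards}
For all $a$, $b$ and $k$, the hazards $y_k^{a0}$ and $y_k^{a1}$ are within a factor $\Gamma$, and so are $d_k^{0b}$ and $d_k^{1b}$. This allows, for instance, each component to have a limited effect on the other event.

\subsection*{Condition W2: a common cause of limited strength}
There is an unmeasured baseline variable $U$ such that $\Delta1$ and $\Delta2$ hold given $(L,U)$. At each step of each arm, the hazards at any two values of $U$ are within a factor $\Gamma$. This is the reviewer's objection, and it corresponds to Figure 2 of \cite{source}.

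\subsection*{Condition W3: separate causes with limited association}
There are unmeasured baseline variables $U_Y$ and $U_D$. Given $(L,U_Y,U_D)$, the hazards of the event of interest depend on neither $b$ nor $U_D$, and those of the competing event depend on neither $a$ nor $U_Y$. Given $L$, the pair $(U_Y,U_D)$ has a positive density $f$ with respect to a product measure, and
\begin{equation}\label{eq:or}
f(u,v)f(u',v')\le\Gamma f(u,v')f(u',v)\quad\text{for all }u,u',v,v'.
\end{equation}
The effects of $U_Y$ and $U_D$ may be arbitrarily strong. Taking $\Gamma=1$ gives the independent causes in Figure 3 of \cite{source}.

\subsection*{Condition W4: a finer time scale}
Each recorded interval can be divided into finitely many sub-intervals, each with a $D$-step followed by a $Y$-step, on which $\Delta1$ and $\Delta2$ hold. Furthermore,
\begin{equation}\label{eq:surv}
(1-d_k^{aa})(1-y_k^{aa})\ge1/\Gamma\quad\text{for all }a\text{ and }k.
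\end{equation}
Here $\Gamma$ can be read from the observed distribution.

\medskip
Each of W2 and W3 implies W1 with the same $\Gamma$, whereas W4 does not; see Appendix \ref{app:nest}.

\section{Worst-case errors}\label{sec:bias}

\subsection{Bias of the g-formula}
Let $\tau=1/(1+\Gamma)$ and define
\[
B_\Gamma(x)=
\begin{cases}
(1-\tau)\,(x/\tau)^{1/\Gamma}, & 0\le x\le\tau,\\[3pt]
1-\tau\,\{(1-x)/(1-\tau)\}^{\Gamma}, & \tau\le x\le1.
\end{cases}
\]
This is an increasing, concave bijection of $[0,1]$. Both pieces have value $1-\tau$ and slope one at $x=\tau$, so the maximum of $B_\Gamma(x)-x$ is $1-2\tau=(\Gamma-1)/(\Gamma+1)$.

\begin{theorem}\label{thm:bias}
Under any one of W1--W4, and for every $K$,
\begin{equation}\label{eq:env}
B_\Gamma^{-1}(\nu)\le\psi\le B_\Gamma(\nu),
\qquad\text{and hence}\qquad
|\psi-\nu|\le\frac{\Gamma-1}{\Gamma+1}.
\end{equation}
Under each of the four conditions, the supremum of $|\psi-\nu|$ over all $K$ and all distributions equals $(\Gamma-1)/(\Gamma+1)$. For every fixed $\nu\in(0,1)$, the infimum of $\psi$ is $B_\Gamma^{-1}(\nu)$ under each of W1--W4, and the supremum is $B_\Gamma(\nu)$ under each of W1--W3.
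\end{theorem}

The inequalities are proved in Appendix \ref{app:bound}, and the examples are constructed in Appendix \ref{app:sharp}. The examples need no covariates, and a binary $U$ suffices for W2. Under W1--W3 the proof applies to every event defined by the time and type of the outcome. The constant then also bounds the total variation distance between the true outcome distribution and the one implied by the g-formula.

\subsection{Intuition about the worst case}
Suppose that the g-formula uses small constant hazards in the ratio $y:d=1:\Gamma$, while the true ratio is $\Gamma:1$. After a long follow-up, $\nu$ is near $\tau$ and $\psi$ is near $1-\tau$. The two branches of $B_\Gamma$ arise by adding an initial period in which only one of the events can occur. The theorem says that no other timing of the hazards does more harm.

A common cause can imitate this violation through selection. The survivors in both observed arms come mostly from a rare stratum of $U$. The g-formula then applies the hazards of that stratum to the whole population.

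\subsection{A lower bound for all other methods}
An investigator who knows $\Gamma$ might replace $\nu$ by some other function $\theta$ of the observed distribution. The next result gives the exact limit of this strategy.

\begin{theorem}\label{thm:minimax}
Take the infimum over all such functions $\theta$, and the supremum over all $K$ and all distributions that satisfy the stated condition. Then
\[
\inf_\theta\ \sup\,|\theta-\psi|=
\begin{cases}
\dfrac{\Gamma^2-1}{2(\Gamma^2+1)} & \text{under each of W1, W2 and W3},\\[12pt]
\dfrac{\Gamma-1}{2(\Gamma+1)} & \text{under W4}.
\end{cases}
\]
\end{theorem}

The proof, in Appendix \ref{app:sharp}, uses pairs of populations with identical observed distributions. The lower bounds therefore also hold for the worst-case mean absolute error of any estimator, at any sample size. Under W1--W3, the optimal error is a fraction $(\Gamma+1)^2/\{2(\Gamma^2+1)\}$ of the worst-case bias of the g-formula. This fraction is at least $0.9$ for $\Gamma\le2$, and it tends to one as $\Gamma\to1$. Table \ref{tab} gives some values.

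\begin{table}[ht]
\centering
\caption{Worst-case errors, and the bounds \eqref{eq:env} when $\nu=0.15$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\Gamma$ & g-formula & Optimal, W1--W3 & Optimal, W4 & Bounds on $\psi$\\
\hline
1.10 & 0.0476 & 0.0475 & 0.0238 & 0.12 to 0.18\\
1.25 & 0.1111 & 0.1098 & 0.0556 & 0.09 to 0.23\\
1.50 & 0.2000 & 0.1923 & 0.1000 & 0.05 to 0.31\\
2.00 & 0.3333 & 0.3000 & 0.1667 & 0.02 to 0.45\\
\hline
\end{tabular}
\end{table}

\section{Separable effects on a finer time scale}\label{sec:scale}

\subsection{Identification}
Among those in arm $(a,a)$ who enter interval $k$ event-free, the probabilities of the event of interest and of the competing event in that interval are $e_{ak}=(1-d_k^{aa})y_k^{aa}$ and $c_{ak}=d_k^{aa}$. Put
\[
\bar p_k=\frac{e_{1k}}{1-c_{1k}},\qquad \bar q_k=\frac{c_{0k}}{1-e_{0k}}.
\]
Starting from $x_{K+1}=z_{K+1}=0$, define
\begin{equation}\label{eq:rec}
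\begin{aligned}
x_k&=(1-\bar q_k)\{e_{1k}+(1-e_{1k})x_{k+1}\},\\
z_k&=\bar p_k+(1-\bar p_k)(1-c_{0k})z_{k+1}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:interval}
Suppose that $\Delta1$ and $\Delta2$ hold on an unspecified finite subdivision of the recorded intervals. The values of $\psi$ that are compatible with the observed distribution form exactly the interval $[\E x_1,\E z_1]$, which contains $\nu$. If \eqref{eq:surv} holds, then $\E z_1\le B_\Gamma(\E x_1)$, so the interval has length at most $(\Gamma-1)/(\Gamma+1)$.
\end{theorem}

The interval is derived in Appendix \ref{app:interval}, and its length is bounded in Appendix \ref{app:bound}. Its midpoint attains the optimal error for W4 in Theorem \ref{thm:minimax}. For example, suppose that the risk of any event within a month never exceeds 2\% in either observed arm, at any level of $L$. Then monthly records confine $\psi$ to an interval of length at most $1/99$, however long the trial runs.

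\subsection{How much generality a finer scale adds}
Conditions imposed on a finer scale allow more distributions on the recorded scale. One might expect this gain to continue indefinitely, but it stops. Let $\mathcal M_N$ be the set of distributions of the recorded outcomes in the four arms that can arise when $\Delta1$ and $\Delta2$ hold on $N$ sub-intervals of each recorded interval.

\begin{theorem}\label{thm:four}
For every $K$,
\[
\mathcal M_1\subsetneq\mathcal M_2\subsetneq\mathcal M_3\subsetneq\mathcal M_4=\mathcal M_5=\mathcal M_6=\cdots.
\]
\end{theorem}

Thus, in a four-arm trial with daily records, assuming the conditions every minute has exactly the same observable consequences as assuming them every six hours. Assuming them every eight hours is strictly more restrictive. The proof is in Appendix \ref{app:four}.

\section{Example: estrogen therapy for prostate cancer}\label{sec:example}

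Stensrud et al.\ \cite[Table 1]{source} estimated 3-year risks of death from prostate cancer with the g-formula. They obtained 0.21 under placebo, 0.14 under estrogen, and 0.15 under a modified treatment without the effect of estrogen on other causes of death. We treat these rounded estimates as population values.

The equation $B_\Gamma(0.15)=0.21$ has the solution $\Gamma\approx1.18$. Under any of W1--W4 with a smaller $\Gamma$, the separable direct effect is protective. Under W1 this threshold cannot be raised on the basis of the three reported risks: for every larger $\Gamma$, some distribution reproduces all three and has no direct effect at the end of follow-up (Appendix \ref{app:sharp}). That distribution may use more intervals than the actual trial, and the full hazard curves could justify a larger threshold.

The same authors open with a hypothetical trial in which only 3-year risks are given. These are $0.10$ and $0.20$ for prostate cancer death, and $0.15$ and $0.05$ for other deaths, under treatment and placebo respectively. Suppose that the conditions hold on some finer scale without covariates. Theorem \ref{thm:interval} with $K=1$ gives $3/32\le\psi\le2/17$. To three decimals, the direct effect lies between $-0.106$ and $-0.082$, and the indirect effect between $-0.018$ and $0.006$. The four risks therefore show that most of the benefit is direct, but they leave the sign of the indirect effect open.

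\section{Discussion}\label{sec:disc}

Four different departures from the dismissible component conditions lead to the same worst-case bias. They differ in what can be done about it. Against modest confounding the g-formula is already close to optimal in the worst case, whereas its worst-case error from a coarse time scale can be halved.

Theorems \ref{thm:bias} and \ref{thm:minimax} describe worst cases over all trials. In the extremal examples almost everybody eventually has an event, and in those for W2 and W3 the observed arms are depleted quickly, although positivity holds. A particular trial may allow much narrower bounds. We have not determined the sharp bounds under W2 or W3 for a given observed distribution, and we have not considered sampling error in the bounds.

Finally, consider time-varying covariates, as in \cite{general}. Suppose that W1 holds given the covariate history and that the g-formula uses the correct covariate transitions for arm $(1,0)$. Then $\psi$ and $\nu$ average $g$ over the same distribution of covariate paths, and \eqref{eq:env} holds with the path in place of $L$. Errors in the transitions behave differently. Let the covariates be independent coin tosses, with odds 1 in the observed arms and odds $\Gamma$ in arm $(1,0)$. Fix a number strictly between $1/2$ and $\Gamma/(1+\Gamma)$. Let all hazards vanish, except that $y_K=1-1/K$ when the proportion of heads exceeds this number. By the law of large numbers, $\nu\to0$ and $\psi\to1$ as $K\to\infty$. Our bounds therefore cannot be extended to approximate conditions on the covariates.

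\appendix

\section{Relations between the conditions}\label{app:nest}

In all appendices we work within one level of $L$ unless we say otherwise. Write $o(w)=w/(1-w)$ for the odds. If $o(w')\le\Gamma o(w)$, then Bernoulli's inequality gives
\[
(1-w')^{-1}\le1+\Gamma o(w)\le\{1+o(w)\}^\Gamma=(1-w)^{-\Gamma}.
\]
Hence hazards whose odds differ by at most a factor $\Gamma$ are within a factor $\Gamma$.

Under W2, both $y_k^{a0}$ and $y_k^{a1}$ are averages of the same $U$-specific hazards. They lie between the infimum and the supremum of those hazards, which are within a factor $\Gamma$. The same holds for the competing event, so W1 follows.

Under W3, let $y(u)$ be the hazard at the $k$th $Y$-step when $A_Y=a$ and $U_Y=u$. Given $(U_Y,U_D)=(u,v)$, the probability of reaching this step in arm $(a,b)$ has the form $\alpha_a(u)\beta_b(v)$. Among those who reach it, $U_Y$ has density proportional to $\alpha_a(u)m_b(u)$, where $m_b(u)=\int f(u,v)\beta_b(v)\,dv$. Integrating \eqref{eq:or} against $\beta_0(v)\beta_1(v')$ gives
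\[
m_0(u)m_1(u')\le\Gamma m_1(u)m_0(u').
\]
Integrating this against $\alpha_a(u)y(u)\,\alpha_a(u')\{1-y(u')\}$ gives $o(y_k^{a0})\le\Gamma o(y_k^{a1})$. The reverse inequality and the inequalities for the competing event follow in the same way, so W1 holds.

For W4, let $K=1$ and $h=1-1/\Gamma$. Let the event of interest have hazard $ah$ in a first sub-interval, let the competing event have hazard $(1-b)h$ in a second, and let the other hazards vanish. Then W4 holds, $d_1^{00}=h$ and $d_1^{10}=h/\Gamma$. Since $(1-h/\Gamma)^\Gamma>1-h$, condition W1 fails.

\section{Proof of the identified interval}\label{app:interval}

Fix a recorded interval and omit its index. When $\Delta1$ and $\Delta2$ hold on its sub-intervals, the outcome of those who enter it in arm $(a,b)$ can be generated from independent latent times $S_a$ and $T_b$. These have the sub-interval hazards of the event of interest and of the competing event, respectively, and may equal $\infty$. The earlier time determines the outcome, and finite ties go to the competing event.

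Let $p_a=\Pr(S_a<\infty)$ and $q_b=\Pr(T_b<\infty)$. The interval is survived with probability $(1-p_a)(1-q_b)$. The event of interest has probability between $p_a(1-q_b)$ and $p_a$, and the competing event has probability at most $q_b$. Such relations between crude and net probabilities are classical; see \cite{gail} for a review.

In arm $(1,1)$ we get $p_1\ge e_1$, $q_1\ge c_1$ and $(1-p_1)(1-q_1)=1-e_1-c_1$. Therefore $e_1\le p_1\le\bar p$. Likewise, arm $(0,0)$ gives $c_0\le q_0\le\bar q$. Let $V_k$ be the risk of the event of interest in arm $(1,0)$ among those who enter interval $k$, with $V_{K+1}=0$. Then
\[
(1-q_0)\{p_1+(1-p_1)V_{k+1}\}\le V_k\le p_1+(1-p_1)(1-q_0)V_{k+1}.
\]
Both bounds are nondecreasing in $p_1$ and $V_{k+1}$, and nonincreasing in $q_0$. Backward induction gives $x_k\le V_k\le z_k$, so $\E x_1\le\psi\le\E z_1$.

For the converse, use three sub-intervals and distribute each of $e_0,c_0,e_1,c_1$ among them in any way. This defines fine-scale hazards in the two observed arms. We extend them to the other two arms by $\Delta1$ and $\Delta2$. Three allocations are of interest:
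\begin{itemize}
\item placing $e_1,c_1$ in the first sub-interval and $e_0,c_0$ in the second gives $V_k=z_k$;
\item placing $e_0$ in the first, $c_0,e_1$ in the second and $c_1$ in the third gives $V_k=x_k$;
\item placing everything in the first gives $\psi=\nu$.
\end{itemize}
The allocations form a convex set. Along a segment in this set $\psi$ is continuous, because all survival probabilities are positive. Hence every value in $[\E x_1,\E z_1]$ is attained.

\section{Proof of the upper bounds}\label{app:bound}

The proofs follow a pair of conditional risks backwards in time and show that it never leaves the set
\[
R=\Big\{(x,z)\in[0,1]^2:\ \Big(\frac{z}{1-\tau}\Big)^{\Gamma}\le\frac{x}{\tau}\Big\}.
\]
This set is closed and contains $(0,0)$. A point remains in $R$ when $x$ is raised or $z$ is lowered. By the definition of $B_\Gamma$,
\begin{equation}\label{eq:two}
(x,z)\in R\ \text{ and }\ (1-z,1-x)\in R\quad\Longrightarrow\quad z\le B_\Gamma(x).
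\end{equation}

\subsection{Conditions W1--W3}

\begin{lemma}\label{lem:step}
If $(x,z)\in R$ and $0<\rho\le1$, then $R$ contains
\[
(\rho x,\ \rho^{1/\Gamma}z)\qquad\text{and}\qquad(1-\rho+\rho x,\ 1-\rho^\Gamma+\rho^\Gamma z).
\]
Moreover, $(1,1)\in R$.
\end{lemma}

\begin{proof}
The first point is in $R$ by definition. For the second, let $Z$ equal $z/\{\rho(1-\tau)\}$ with probability $\rho^{1+\Gamma}$. The remaining probability is spread over $t\in(\rho,1]$ with density $(1+\Gamma)t^\Gamma$, and there $Z=1/t$. Then
\[
\E Z=\frac{1-\rho^\Gamma+\rho^\Gamma z}{1-\tau},\qquad
\E Z^\Gamma=\frac{1-\rho}{\tau}+\rho\Big(\frac z{1-\tau}\Big)^\Gamma\le\frac{1-\rho+\rho x}{\tau}.
\]
Jensen's inequality $(\E Z)^\Gamma\le\E Z^\Gamma$ proves the claim. Letting $\rho\to0$ gives $(1,1)\in R$.
\end{proof}

An outcome is either the step at which an event occurs, among the $2K$ steps, or the absence of any event. Let $P$ and $Q$ be distributions of the outcome whose hazards are within a factor $\Gamma$ at every step, and let $H$ be a set of outcomes. Let $(x,z)$ be the probabilities of $H$ under $Q$ and $P$, given that a certain step is reached. After the last step this pair is $(0,0)$ or $(1,1)$.

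Now move back one step. Suppose that this step is survived with probability $\rho$ under $Q$ and $\rho'\in[\rho^\Gamma,\rho^{1/\Gamma}]$ under $P$. If an event at this step is not in $H$, the pair becomes $(\rho x,\rho'z)$. If it is in $H$, the pair becomes $(1-\rho+\rho x,\,1-\rho'(1-z))$. In each case the second coordinate is at most that of the corresponding point in Lemma \ref{lem:step}. By induction, $(Q(H),P(H))\in R$.

Exchanging $P$ and $Q$ and taking the complement of $H$ gives $(1-P(H),1-Q(H))\in R$. So \eqref{eq:two} yields
\begin{equation}\label{eq:PQ}
P(H)\le B_\Gamma\{Q(H)\},\qquad\text{and by symmetry}\qquad Q(H)\le B_\Gamma\{P(H)\}.
\end{equation}
Since $B_\Gamma$ is concave, both inequalities persist after averaging over $L$. Applying them to the hazards $(y^{10},d^{10})$ and $(y^{11},d^{00})$ proves \eqref{eq:env} under W1, and hence under W2 and W3.

\subsection{Condition W4}
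Put $s=1/\Gamma$ and $h=1-s$.

\begin{lemma}\label{lem:group}
If $(x,z)\in R$ and $e,c\in[0,h]$, then $(x',z')\in R$, where
\[
x'=\frac{s\{e+(1-e)x\}}{s+c},\qquad z'=\frac{e+s(1-c)z}{s+e}.
\]
\end{lemma}

\begin{proof}
Let $X=(1+s)x/s$ and $Z=(1+s)z$, so that $R$ is defined by $Z\le X^s$. In these coordinates,
\[
(s+c)X'=e(1+s)+s(1-e)X,\qquad (s+e)Z'=e(1+s)+s(1-c)Z.
\]
Using $Z\le X^s$ and H\"older's inequality with exponents $1/s$ and $1/h$, we get
\[
(s+e)Z'\le\{(s+c)X'\}^s\,\big\{e(1+s)+s(1-c)^{1/h}(1-e)^{-s/h}\big\}^h .
\]
It is therefore enough to show that
\[
\phi(c)=(s+e)^{1/h}(s+c)^{-s/h}-e(1+s)-s(1-c)^{1/h}(1-e)^{-s/h}
\]
is nonnegative on $[0,h]$. We have $\phi(e)=0$ and
\[
\phi'(c)=\frac sh\Big\{\Big(\frac{1-c}{1-e}\Big)^{s/h}-\Big(\frac{s+e}{s+c}\Big)^{1/h}\Big\}.
\]
This has the sign of $(s+c)(1-c)^s-(s+e)(1-e)^s$. The function $(s+t)(1-t)^s$ is nondecreasing on $[0,h]$, because $1/(s+t)\ge1\ge s/(1-t)$ there. Hence $\phi$ is smallest at $c=e$.
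\end{proof}

Take $e=e_{1k}$ and $c=c_{0k}$. Condition \eqref{eq:surv} says that $e_{ak}+c_{ak}\le h$, so $\bar p_k\le e/(s+e)$ and $\bar q_k\le c/(s+c)$. Let $(x',z')$ be the image of $(x_{k+1},z_{k+1})$ in Lemma \ref{lem:group}. Comparison with \eqref{eq:rec} gives $x_k\ge x'$ and $z_k\le z'$. Induction from $(0,0)$ shows that $(x_1,z_1)\in R$. Furthermore,
\[
1-z'=\frac{s\{c+(1-c)(1-z_{k+1})\}}{s+e},\qquad 1-x'=\frac{c+s(1-e)(1-x_{k+1})}{s+c}.
\]
This is the same map with $e$ and $c$ exchanged. Induction from $(1,1)$ shows that $(1-z_1,1-x_1)\in R$.

By \eqref{eq:two} and concavity, $\E z_1\le B_\Gamma(\E x_1)$, which completes the proof of Theorem \ref{thm:interval}. Both $\psi$ and $\nu$ lie in $[\E x_1,\E z_1]$, so $\psi\le B_\Gamma(\nu)$ and $\nu\le B_\Gamma(\psi)$. This proves \eqref{eq:env} under W4.

\section{Proof of the lower bounds}\label{app:sharp}

We first choose the hazards $y=y^{11}$ and $d=d^{00}$ that enter the g-formula. We then show how each condition can distort them. No covariates are used.

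\subsection{Extremal hazards}\label{app:haz}
The sequences are indexed by $n\to\infty$. They consist of one interval with $y_1=d_1=0$, an initial period of $n$ intervals, and a main period of $n^2$ intervals. Within each period the hazards are constant and $O(1/n)$. An \emph{upward tilt} consists of hazards $y_k'=\{\Gamma+o(1)\}y_k$ and $d_k'=\{1/\Gamma+o(1)\}d_k$, again constant within periods. A \emph{downward tilt} has $\Gamma$ and $1/\Gamma$ exchanged.

If the hazards of the main period are asymptotic to $\alpha/n$ for $Y$ and $\beta/n$ for $D$, then summing a geometric series shows that the risk among those who enter it tends to $\alpha/(\alpha+\beta)$. We use three designs.

(i) Fix $x\in(0,1)$ and take $(\alpha,\beta)=(\tau,1-\tau)$. The risk in the main period tends to $\tau$, and to $1-\tau$ after an upward tilt. Allow only one type of event in the initial period, with its hazard chosen so that $g(y,d)=x$ exactly. For $x\le\tau$, the probability of surviving the initial period tends to $x/\tau$, and to $(x/\tau)^{1/\Gamma}$ after the tilt. For $x\ge\tau$, it tends to $(1-x)/(1-\tau)$, and to the $\Gamma$th power of this after the tilt. In both cases $g(y',d')\to B_\Gamma(x)$.

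(ii) Take $(\alpha,\beta)=(1-\tau,\tau)$, arrange $g(y,d)=x$ in the same way, and tilt downward. For $x\le1-\tau$, the tilted risk tends to $\tau\{x/(1-\tau)\}^\Gamma$. For $x\ge1-\tau$, it tends to $1-(1-\tau)\{(1-x)/\tau\}^{1/\Gamma}$. That is, $g(y',d')\to B_\Gamma^{-1}(x)$.

(iii) Take $\alpha=\beta=1$, with no events in the initial period. The upward and downward tilts have limiting risks $\Gamma^2/(\Gamma^2+1)$ and $1/(\Gamma^2+1)$.

\subsection{Producing the tilts by confounding}
Fix $n$ and $\gamma\in\{\Gamma,1/\Gamma\}$, and define a tilt by $o(y_k')=\gamma\,o(y_k)$ and $o(d_k')=o(d_k)/\gamma$, where $o$ again denotes the odds. For small $\varepsilon>0$, consider the observed distribution
\begin{equation}\label{eq:obs}
y_k^{11}=y_k,\qquad d_k^{00}=d_k,\qquad d_k^{11}=y_k^{00}=1-\varepsilon^2\qquad(k=1,\dots,K).
\end{equation}
It does not depend on $\gamma$, and it has $\nu=g(y,d)$.

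\begin{lemma}\label{lem:conf}
Let $\delta>0$. For all sufficiently small $\varepsilon$, and for each of W2 and W3, there is a population that satisfies the condition, has the observed distribution \eqref{eq:obs}, and has $|\psi-g(y',d')|<\delta$.
\end{lemma}

\begin{proof}[Proof for W2]
Let $U$ be binary with $\Pr(U=1)=\eta$, where $0<\eta<\min(\delta,1)$. At each step, give the stratum $U=1$ a hazard $w$, and give the stratum $U=0$
\begin{itemize}
\item the hazard with odds $\gamma\,o(w)$, at a $Y$-step with $A_Y=1$;
\item the hazard with odds $o(w)/\gamma$, at a $D$-step with $A_D=0$;
\item the hazard $1-(1-w)^\Gamma$, at a $Y$-step with $A_Y=0$ or a $D$-step with $A_D=1$.
\end{itemize}
Then W2 holds. Each of the three maps is a continuous increasing bijection of $[0,1)$, and the two observed arms have no hazard in common. So the values $w$ can be chosen one step at a time to reproduce \eqref{eq:obs} exactly.

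Let $\varepsilon\to0$, and follow the odds of $U=0$ among the survivors of an observed arm. At a step of the third kind we have $(1-w)^\Gamma\le\varepsilon^2$, and these odds are multiplied by $(1-w)^{\Gamma-1}\to0$. At any other step they are multiplied by at most $\Gamma$. Every step of the first two kinds comes after a step of the third kind, except the first $D$-step of arm $(0,0)$, where $w=d_1=0$. The values $w$ at steps of the first two kinds therefore tend to $y_k$ and $d_k$. Hence $\psi\to\eta\,g(y,d)+(1-\eta)\,g(y',d')$.
\end{proof}

\begin{proof}[Proof for W3]
Let $I_1,\dots,I_K$ be consecutive intervals immediately to the right of $[0,1]$, where $I_k$ has length $\varepsilon^{2k-1}$. Let $\omega$ be the right endpoint of $I_K$. Put
\[
F_k=1-\prod_{j\le k}(1-y_j'),\qquad G_k=1-\prod_{j\le k}(1-d_j'),\qquad G_{K+1}=G_K.
\]
Let $(U_Y,U_D)$ have density proportional to $\gamma^{\chi(u,v)}$ on $[0,\omega]^2$, where
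\[
\chi(u,v)=
\begin{cases}
-1, & \text{if } v\in I_k\text{ and }u\le F_k\text{ for some }k,\\
\phantom{-}1, & \text{if } u\in I_k\text{ and }v\le G_{k+1}\text{ for some }k,\\
\phantom{-}0, & \text{otherwise.}
\end{cases}
\]
For fixed $v$, the function $\chi(\cdot,v)$ is nondecreasing, with values in $\{-1,0\}$ or in $\{0,1\}$. Thus $\chi(u',v)-\chi(u,v)\in\{0,1\}$ whenever $u<u'$. Two such differences differ by at most one, which gives \eqref{eq:or}.

Under $A_Y=a$, an individual at risk has the event of interest in interval $k$ if and only if $U_Y\le u_k^a$. Under $A_D=b$, an individual at risk has the competing event if and only if $U_D\le v_k^b$. Then W3 holds. Because the density is positive, the thresholds can be raised one step at a time, starting from zero, to reproduce \eqref{eq:obs} exactly.

We show by induction that $u_k^1\to F_k$ as $\varepsilon\to0$. Just after the $k$th $D$-step of arm $(1,1)$, the survivors form the rectangle $(u_{k-1}^1,\omega]\times(v_k^1,\omega]$. Its probability is $\varepsilon^{2k}\prod_{j<k}(1-y_j)$. The density is bounded above and away from zero uniformly in $\varepsilon$, and $u_{k-1}^1\to F_{k-1}<1$. So $\omega-v_k^1$ is of exact order $\varepsilon^{2k}$. Now $I_k$ has length $\varepsilon^{2k-1}$, and the later intervals have total length $O(\varepsilon^{2k+1})$. Hence the fraction of survivors with $U_D\in I_k$ tends to one.

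The distribution of $U_Y$ among these survivors therefore converges in total variation to the one with density proportional to $1/\gamma$ on $(F_{k-1},F_k]$ and to $1$ on $(F_k,1]$. In the limit, the odds of $U_Y\le F_k$ are $o(y_k')/\gamma=o(y_k)$. The step removes exactly a fraction $y_k$ of the survivors, so $u_k^1\to F_k$.

In arm $(0,0)$ we have $v_1^0=0=G_1$. By the same argument, the survivors of the $k$th $Y$-step have $U_Y\in I_k$ with probability tending to one. For $k<K$, their limiting odds of $U_D\le G_{k+1}$ are $\gamma\,o(d'_{k+1})=o(d_{k+1})$, so $v_{k+1}^0\to G_{k+1}$.

Finally, the distribution of $(U_Y,U_D)$ in the whole population converges in total variation to the uniform distribution on $[0,1]^2$. Arm $(1,0)$ uses the thresholds $u_k^1$ and $v_k^0$, so $\psi\to g(y',d')$.
\end{proof}

\subsection{Producing the downward tilt by grouping}
For large $n$, all $y_k$ and $d_k$ are at most $h$. Keep $y^{11}=y$ and $d^{00}=d$, and choose $d^{11}$ and $y^{00}$ to give equality in \eqref{eq:surv}. Then
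\[
e_{1k}=\frac{s\,y_k}{1-y_k},\qquad \bar q_k=\frac{d_k}{s+d_k}.
\]
These hazards form a downward tilt of $(y,d)$, and by \eqref{eq:rec} their risk is $x_1$. By Theorem \ref{thm:interval}, both $\psi=x_1$ and $\psi=\nu$ are compatible with this observed distribution under W4.

\subsection{Completing the proofs of Theorems \ref{thm:bias} and \ref{thm:minimax}}
Lemma \ref{lem:conf}, applied to designs (i) and (ii), shows that $\psi$ can approach $B_\Gamma(\nu)$ and $B_\Gamma^{-1}(\nu)$ under W2 and under W3, and hence under W1. Grouping, applied to design (ii), shows that $\psi$ can approach $B_\Gamma^{-1}(\nu)$ under W4. At $\nu=1-\tau$ we have $\nu-B_\Gamma^{-1}(\nu)=(\Gamma-1)/(\Gamma+1)$. This proves Theorem \ref{thm:bias}.

For Theorem \ref{thm:minimax}, consider the set of values of $\psi$ that are compatible with one observed distribution. The best value of $\theta$ is midway between its infimum and its supremum. The optimal worst-case error is therefore half the supremum of the diameters of these sets.

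If two populations satisfy W1 and have the same observed distribution, their hazards in arm $(1,0)$ are within a factor $\Gamma^2$. By \eqref{eq:PQ} with $\Gamma^2$ in place of $\Gamma$, the diameter is at most $(\Gamma^2-1)/(\Gamma^2+1)$. Apply Lemma \ref{lem:conf} to design (iii), with both values of $\gamma$ and a common $\varepsilon$. This approaches the stated diameter under W2 and under W3, and hence under W1.

Under W4, the diameter is at most $(\Gamma-1)/(\Gamma+1)$ by Theorem \ref{thm:interval}. Grouping, applied to design (ii) with $\nu=1-\tau$, approaches this value. This proves Theorem \ref{thm:minimax}.

\subsection{Matching the reported risks}
Under W1 we may also prescribe the risks $r_0,r_1\in(0,1)$ of the event of interest in the observed arms. In design (i), the quantity $r=1-\prod_k(1-y_k)$ tends to one. For large $n$, put $y_1^{00}=r_0$ and $d_1^{11}=1-r_1/r$, and let $y_k^{00}=d_k^{11}=0$ for $k>1$. The observed risks are then $r_0$ and $r_1$. Set $y^{01}=y^{00}$ and $d^{01}=d^{11}$, and obtain $(y^{10},d^{10})$ from $(y,d)$ by multiplying the odds by $\gamma$ and $1/\gamma$, respectively. As $\gamma$ runs through $[1,\Gamma]$, condition W1 holds and $\psi$ varies continuously. Hence every value in $[\nu,B_\Gamma(\nu))$ is attained for large $n$, as claimed in Section \ref{sec:example}.

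\section{Proof that four sub-intervals are necessary and sufficient}\label{app:four}

Adding an empty sub-interval shows that $\mathcal M_N\subseteq\mathcal M_{N+1}$. The recorded intervals can be treated one at a time. In the notation of Appendix \ref{app:interval}, let
\[
\xi_{ab}=\Pr(T_b\le S_a\mid S_a<\infty,\ T_b<\infty).
\]
If $p_a$ or $q_b$ is zero, choose the conditional distribution of that time arbitrarily. In arm $(a,b)$, the probabilities of survival and of the event of interest are
\begin{equation}\label{eq:table}
(1-p_a)(1-q_b)\qquad\text{and}\qquad p_a-p_aq_b\,\xi_{ab}.
\end{equation}
The four numbers $\xi_{ab}$ compare independent variables around a cycle, as in the theory of nontransitive dice \cite{trybula,vh}. We need no result from that theory.

Call a finite subset of $[0,1]^2$ a \emph{chain} if it is totally ordered coordinatewise, and say that it \emph{covers} the points of its convex hull. The points
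\[
C_j=\big(\Pr(T_0\le j\mid T_0<\infty),\ \Pr(T_1\le j\mid T_1<\infty)\big),\qquad j=1,\dots,N,
\]
form a chain that ends at $(1,1)$, and every such chain with at most $N$ points can occur. The point $(\xi_{a0},\xi_{a1})$ is the average of the $C_j$ under the conditional distribution of $S_a$, which is arbitrary. So $\mathcal M_N=\mathcal M_4$ for $N\ge4$ follows from the next lemma.

\subsection{Sufficiency}

\begin{lemma}
If a chain covers two points $P$ and $Q$, then so does a chain with at most four points that ends at $(1,1)$.
\end{lemma}

\begin{proof}
A covering chain with at most three points is enough, since we can append $(1,1)$. If $P$ and $Q$ are comparable, they form such a chain themselves. Assume therefore that $P_1<Q_1$ and $P_2>Q_2$.

If the hull of a chain contains two incomparable points, it contains the rectangle that they span, because it also contains a point below both and a point above both. We may therefore move $P$ vertically up and $Q$ vertically down to the boundary of the given hull. Then $P\in[u,u']$ and $Q\in[v,v']$ for chain points $u\le u'$ and $v\le v'$. After exchanging the coordinates and the roles of $P$ and $Q$ if necessary, we have $u\le v$.

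If $Q\le u'$, the chain $\{u,Q,u'\}$ covers both points. Otherwise $u_1'<Q_1$, since $u_2'>Q_2$, and it follows that $u\le v\le u'\le v'$. Put $w=u_1'$, $t=v_2$ and $m=v_2'$. Writing $P$ and $Q$ as convex combinations of the endpoints of their segments, we find
\begin{equation}\label{eq:Z}
\begin{gathered}
P_1\le w\le Q_1,\qquad 0\le t\le Q_2,\qquad P_2\le m\le1,\\
w(P_2-t)\le P_1(m-t),\qquad (m-t)(Q_1-w)\le(Q_2-t)(1-w).
\end{gathered}
\end{equation}
Conversely, for every solution of \eqref{eq:Z}, the chain $(0,t),(w,t),(w,m),(1,m)$ covers $P$ with its first three points and $Q$ with its last three. By compactness there is a solution with the largest $m$. If $m=1$ we are done, so suppose that $m<1$.

Then $t=0$. Otherwise, multiplying $t-Q_2$ and $m-Q_2$ by a factor slightly above one would preserve \eqref{eq:Z} and increase $m$.

If $P_2(Q_1-P_1)\le Q_2(1-P_1)$, the chain $(P_1,0),P,(1,P_2)$ covers both points. If not, \eqref{eq:Z} forces $w>P_1$, and hence $P_1>0$. The concave function
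\[
\zeta(x)=P_2\,x(Q_1-x)-P_1Q_2(1-x)
\]
then satisfies $\zeta(P_1)>0\ge\zeta(w)$, so $\zeta\le0$ on $[w,Q_1]$. For $x$ in this interval, the triple $(x,0,P_2x/P_1)$ solves \eqref{eq:Z} whenever its last entry is at most one. Since $P_2w/P_1\le m<1$ and $m$ is maximal, we must have $P_2Q_1/P_1\le m$. The chain $(0,0),(Q_1,0),(Q_1,m)$ then covers both points.
\end{proof}

\subsection{Necessity}
It is enough to give examples in the first recorded interval. The example at the end of Appendix \ref{app:nest} lies in $\mathcal M_2$ but not in $\mathcal M_1$. For the other two inclusions, note from the survival probabilities in \eqref{eq:table} that any second representation $(p',q',\xi')$ of the same distribution has
\[
1-p_a'=\lambda(1-p_a),\qquad 1-q_b'=(1-q_b)/\lambda
\]
for a single $\lambda>0$.

Take all $p_a$ and $q_b$ in $(0,1)$, and let the finite values of $S_0,T_0,S_1,T_1$ be $1,2,2,3$. In arm $(0,0)$ the event of interest has probability $p_0$, so $p_0'\ge p_0$. In arm $(1,0)$ the competing event has probability $q_0$, so $q_0'\ge q_0$. Hence $\lambda=1$ and $\xi'=\xi$. In every representation, the finite values thus satisfy $S_0<T_0\le S_1<T_1$, which requires three sub-intervals. So $\mathcal M_2\ne\mathcal M_3$.

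Next let all $p_a$ and $q_b$ equal one number $p\in(0,1)$, and take
\[
(\xi_{00},\xi_{01})=(0.4,\,0.8),\qquad(\xi_{10},\xi_{11})=(0.6,\,0.2).
\]
The chain $(0,0),(\frac12,0),(\frac12,1),(1,1)$ covers these points, so the distribution lies in $\mathcal M_4$. Any other representation has common values $p'$ and $q'$ with $(1-p')(1-q')=(1-p)^2$, and hence $p'q'\le p^2$. Also $p'q'>0$, because the risks differ between arms. By \eqref{eq:table}, all differences between the $\xi_{ab}$ are multiplied by $\kappa=p^2/(p'q')\ge1$. The points $P=(\xi'_{00},\xi'_{01})$ and $Q=(\xi'_{10},\xi'_{11})$ therefore satisfy
\begin{equation}\label{eq:gaps}
P_1-Q_2=Q_1-P_1=P_2-Q_1=0.2\,\kappa\ge0.2 .
\end{equation}

Suppose that a chain $C_1\le C_2\le(1,1)$ covers $P$ and $Q$. Write $(\alpha,\beta)=(1,1)-C_1$, so that $1-P_1\le\alpha\le1$ and $1-Q_2\le\beta\le1$. The affine function $X\mapsto\alpha(1-X_2)-\beta(1-X_1)$ vanishes at $C_1$ and at $(1,1)$, so it does not change sign on the hull. It is thus nonpositive at $Q$ or nonnegative at $P$. In either case,
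\[
(1-P_1)(1-Q_2)\le\max(1-Q_1,\,1-P_2)=1-Q_1 .
\]
This gives $Q_2(1-P_1)\ge Q_1-P_1\ge0.2$. But \eqref{eq:gaps} gives $Q_2+(1-P_1)\le0.8$, so $Q_2(1-P_1)\le0.16$. This contradiction shows that $\mathcal M_3\ne\mathcal M_4$, and completes the proof of Theorem \ref{thm:four}.

\end{document}
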